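# SOLVING SEPARABLE CONVEX PROBLEMS OF BOUNDED WIDTH IN POLYLOGARITHMICALLY MANY PARALLEL ROUNDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study $m$-block separable convex problems in which, for every $i$, at most $w$ constraints join the first $i$ blocks to the others. Let $w$ be fixed, and suppose that the block subproblems are solvable and that a saddle point exists within a known bound. We prove that accuracy $\varepsilon$ is reached after $(\log m)^{O(w^2)}\log^2(m/\varepsilon)$ rounds, in each of which every block solves at most one subproblem. No smoothness, strong convexity or error bound is assumed. A complete Gauss-Seidel sweep through all $m$ blocks can be reproduced to accuracy $\varepsilon$ within a bound of the same form. The exponents are large, and the results are asymptotic.

## 1. Introduction

Consider the problem
$$
\min\Big\{\theta(x)=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in X_i\Big\},\tag{1}
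$$
with $m\ge2$, closed proper convex functions $\theta_i$, closed convex sets $X_i$ and $A=(A_1,\dots,A_m)$. Its augmented Lagrangian is
$$
L_\beta(x;\lambda)=\theta(x)-\lambda^T(Ax-b)+\tfrac\beta2\|Ax-b\|^2 .
$$
Splitting methods use $\theta_i$ and $X_i$ only through subproblems
$$
\min\{\theta_i(x_i)+\tfrac12x_i^TH_ix_i-g_i^Tx_i\mid x_i\in X_i\},\tag{2}
$$
where $H_i\succeq0$ is fixed and $g_i$ varies. For example, with $Q_i\succeq 0$, the Gauss-Seidel sweep of the proximal alternating direction method of multipliers (ADMM) is
$$
\tilde x_i\in\arg\min_{x_i\in X_i}\big\{L_\beta(\tilde x_1,\dots,\tilde x_{i-1},x_i,x^k_{i+1},\dots,x^k_m;\lambda^k)+\tfrac12\|x_i-x_i^k\|_{Q_i}^2\big\},\quad i=1,\dots,m.\tag{3}
$$
The direct method based on this sweep can diverge [3], but correction steps restore convergence [8]. In either case the $m$ subproblems wait for one another.

Parallel variants shorten the wait by withholding new values. The Jacobi method [4] withholds all of them, and Xu [20] mixes old and new values. Yang, Wang and Xu [21] pass new values only inside pairs of blocks and then correct the result.

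Withholding has a cost. Take $\theta_i=0$, $X_1=\{1\}$, $X_i=\mathbb R$ for $i>1$, the constraints $x_i=x_{i+1}$, and a zero starting point. An iteration of [4] or [21] extends the support of the iterate by a bounded number of blocks. Hence the constraint violation of the predicted point stays above $1/\sqrt m$ for $\Omega(m)$ iterations.

This paper asks whether such a cost is necessary. A *round* is a step in which every block solves at most one subproblem (2), all at the same time. The *width* $w$ of (1) is the largest number of rows of $A$ that involve both one of the blocks $1,\dots,i$ and one of the blocks $i+1,\dots,m$, taken over all $i$. The width is bounded when there are few coupling constraints. It is also bounded for staircase problems with any number of constraints, such as multistage planning and constrained optimal control with a fixed state dimension. The example above has width one.

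For fixed $w$ and solvable subproblems, we prove two results.

- If every row of $A$ involves at least two blocks and (1) has a saddle point within a known bound, then $(\log m)^{O(w^2)}\log^2(m/\varepsilon)$ rounds solve (1) to accuracy $\varepsilon$ (Theorem 4.1).
- A bound of the same form suffices to reproduce the whole sweep (3), with error $\varepsilon$ relative to the size of the Jacobi step (Theorem 4.2).

The blocks may have any dimension. The computation between rounds also has polylogarithmic depth on $m$ processors.

Logarithmic depth is classical for linear recurrences [10] and for linear-quadratic control without inequality constraints [19]. Overlapping decompositions treat nonlinear problems whose sensitivity decays along the chain [16]. The parareal method [12] relies on an accurate coarse model.

For general convex blocks, dual dynamic programming visits the stages in order [11]. Dong et al. [5] need a nearly linear total number of subgradients, but request them sequentially. For linear programs of small treewidth, an interior-point method achieves nearly linear work [6], with about the square root of the number of variables as its iteration count. Discretizing the states gives logarithmic depth, at the price of a number of subproblems per block that is polynomial in $m/\varepsilon$. We know of no earlier bound for general convex blocks that is polylogarithmic in both $m$ and $1/\varepsilon$. Some restriction on the coupling is needed, since two functions of a common high-dimensional variable already require order $1/\varepsilon$ proximal calls by a deterministic method [18].

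The proof rests on a dichotomy. If an interval of blocks passes no difference of trajectories from one end to the other, the chain can be cut there. Otherwise two of its trajectories stay apart, and their difference defines a coordinate of bounded variation. Fixing that coordinate leaves a problem of smaller dimension.

Several ingredients are borrowed. The scattering form of a monotone relation is due to Minty and Redheffer [13,15]. Lemma 2.2 is a bounded version of the Fitzpatrick function and the transportation formula [7,1]. The averaging in Procedure 2 follows the idea of accuracy certificates [14]. The induction on dimension is similar in spirit to factorization forests [17].

## 2. Notations and preliminaries

All unmarked norms are Euclidean. We put $\mu=\log_2(2m)$ and $\ell=\log_2(2m/\varepsilon)$, where $0<\varepsilon\le1/2$. The constants in $O(\cdot)$ depend only on the dimension $d$ defined below.

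A *split space* is a product $E=E^+\times E^-$ of Euclidean spaces. The *components* of $z\in E$ are $z^+$ and $z^-$. Define
$$
[z,y]=\langle z^+,y^+\rangle-\langle z^-,y^-\rangle=z^TJy,\qquad q(z)=[z,z].
$$
A *frame* is a linear map $P:E\to E$ that preserves $q$. Since $P^{-1}=JP^TJ$, we have $\|P^{-1}\|=\|P\|$.

A *link* from $E$ to $E'$ is a nonexpansive map $S:E^+\times E'^-\to E^-\times E'^+$. A pair $Z=(z,z')\in E\times E'$ has *input* $(z^+,z'^-)$ and *output* $(z^-,z'^+)$. It lies on the graph of $S$ if $S$ maps its input to its output. Put
$$
\psi(Z)=q(z)-q(z')=\|\text{input}\|^2-\|\text{output}\|^2 .
$$
Nonexpansiveness says exactly that $\psi(Z-Z')\ge0$ for all $Z,Z'$ on the graph.

A *chain* of dimension $d$ consists of split spaces $E_0,\dots,E_m$ of dimension at most $d$, with $E_0=E_m=\{0\}$, and links $S_i$ from $E_{i-1}$ to $E_i$. The indices $0,\dots,m$ are its *cuts*. Each component of $z=(z_1,\dots,z_{m-1})$ is an input of one link and an output of one link. So the links together form a nonexpansive map $\mathbf S$ on $\prod_iE_i$. A *solution* is a fixed point of $\mathbf S$. In a round, each link is evaluated at most once.

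**Assumption 1.** The chain has a solution of norm at most $1$.

Under this assumption $\|\mathbf S(0)\|\le2$. The first lemma lets us evaluate a link in other coordinates. It uses the ellipsoid method for fixed points, as in [9].

**Lemma 2.1.** *Let $S$ be a link between spaces of dimension at most $d$. Let $P,P'$ be frames, $o,o'$ points and $\rho>0$. The pairs $(z,z')$ for which $(o+\rho Pz,\ o'+\rho P'z')$ lies on the graph of $S$ form the graph of a link $\tilde S$.*

*If $M\ge2$ bounds $\|P\|,\|P'\|,\|o\|,\|o'\|,\rho,1/\rho,\|S(0)\|$ and $\|a\|$, then $\tilde S(a)$ can be computed within $1/M$ from $O(\log M)$ evaluations of $S$. These are made at points of norm $M^{O(1)}$ and may have errors $M^{-O(1)}$.*

*Proof.* Fix the new input $a$, and let $y$ be the new output. The old input and output have the form $k_1+\rho B_1y$ and $k_2+\rho B_2y$. Since $\psi$ is preserved by the frames,
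$$
\|B_2y\|^2=\|y\|^2+\|B_1y\|^2 .
$$
Thus $\|B_2^{-1}\|\le1$, and $N=B_1B_2^{-1}$ satisfies $\|N\|\le1-\vartheta$ with $\vartheta=M^{-2}/2$. The graph condition says that the old input is a fixed point of
$$
f(x)=k_1+N(S(x)-k_2).
$$
This contraction has a unique fixed point $x^*$, of norm $M^{O(1)}$. So $\tilde S$ is defined everywhere. It is nonexpansive because $\psi$ of a difference is only multiplied by $\rho^2$.

Run the ellipsoid method from a ball containing a unit neighborhood of $x^*$. Centers outside this ball are cut off without an evaluation. At any other center $x$, compute $g$ within $\omega$ of $x-f(x)$. If $\|g\|\le4\omega/\vartheta$, stop; then $\|x-x^*\|\le5\omega/\vartheta^2$. Otherwise $\|x-x^*\|\ge3\omega/(2\vartheta)$, and therefore
$$
\langle g,x-x^*\rangle\ge\tfrac\vartheta3\|x-x^*\|^2,\qquad\|g\|\le3\|x-x^*\| .
$$
The cut with normal $g$ then keeps the ball of radius $\omega/6$ about $x^*$. By volume, the method stops after $O(\log(M/\omega))$ steps. Take $\omega=M^{-O(1)}$ small enough, and recover $y$ from one more evaluation. □

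A link is *clipped* if both components of its output always have norm at most $1$.

**Lemma 2.2.** *Consider a clipped link, and let $\mathcal D$ be the set of pairs whose four components have norm at most $r$, where $r\ge1$. There is an $8r$-Lipschitz function $\eta:\mathcal D\to[0,\infty)$ that vanishes on the graph and satisfies*
$$
e(U,V):=\psi(U-V)+\eta(U)+\eta(V)\ge0,\qquad U,V\in\mathcal D.\tag{4}
$$
*For every convex combination of points of $\mathcal D$,*
$$
\eta\Big(\sum_k\alpha_kU_k\Big)\le\frac12\sum_{k,k'}\alpha_k\alpha_{k'}\,e(U_k,U_{k'}).\tag{5}
$$

*Proof.* Write $\psi(\cdot,\cdot)$ for the symmetric bilinear form of $\psi$. Define
$$
h(U)=\inf\Big\{\sum_k\alpha_k\psi(Z_k)+4r\Big\|U-\sum_k\alpha_kZ_k\Big\|\Big\},
$$
where the infimum is over convex combinations of graph points $Z_k\in\mathcal D$.

Graph points satisfy $\psi(Z)+\psi(Z')\ge2\psi(Z,Z')$. Average this inequality over two combinations, and use that points of $\mathcal D$ have norm at most $2r$. This gives
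$$
h(U)+h(V)\ge2\psi(U,V).
$$
In particular $h\ge\psi$, with equality on the graph. The function $h$ is convex, and both $h$ and $\psi$ are $4r$-Lipschitz on $\mathcal D$. Put $\eta=h-\psi$. Then $e(U,V)=h(U)+h(V)-2\psi(U,V)$, which proves (4). Convexity of $h$ gives (5). □

The function $\eta$ is used only in the analysis. We also need the regret bound for exponential weights [2, Theorem 2.2].

**Lemma 2.3.** *Let $\Pi$ be the convex hull of $N$ points. Linear functions $f_1,\dots,f_K$ with $|f_k|\le G$ on $\Pi$ are revealed in turn, and $f_k$ may depend on $\tau^k$. Let $\tau^k$ be the average of the $N$ points with weights proportional to $\exp(-G^{-1}\sqrt{2\ln N/K}\sum_{k'<k}f_{k'})$. Then*
$$
\sum_kf_k(\tau^k-\tau)\le G\sqrt{2K\ln N}\qquad\text{for all }\tau\in\Pi .
$$

## 3. Algorithm and Main Results

We first give the algorithm for chains, and then prove its convergence and count its rounds.

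### 3.1. The proposed algorithm

The algorithm is recursive in $d$. For $d=0$ there is nothing to compute. For $d\ge1$ set
$$
c=\frac1{216d^3},\qquad r=\frac{140}{\sqrt c},\qquad\gamma=\frac c{C_1\mu},\qquad\delta=\frac{\gamma^2}{C_2},
$$
where $C_1,C_2$ are sufficiently large constants depending only on $d$.

Consider a chain of clipped links, with the functions $\eta_j,e_j$ of Lemma 2.2. The interval $[s,t]$ consists of the links $s+1,\dots,t$. An input $(a^+,a^-)\in E_s^+\times E_t^-$ is *admissible* if both components have norm at most $1$.

A *path* on $[s,t]$ is a sequence $u_s,\dots,u_t$ with components of norm at most $r$ and with admissible input $(u_s^+,u_t^-)$. Its output is $(u_s^-,u_t^+)$, and its *defect* is
$$
\eta(u)=\sum_{j=s+1}^t\eta_j(u_{j-1},u_j).
$$
Summing (4), we obtain for two paths $u,v$
$$
q(u_{j'}-v_{j'})\le q(u_j-v_j)+\eta(u)+\eta(v),\qquad s\le j\le j'\le t.\tag{6}
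$$
For $j=s$ and $j'=t$ this reads
$$
\|\text{output}(u)-\text{output}(v)\|^2\le\|\text{input}(u)-\text{input}(v)\|^2+\eta(u)+\eta(v).\tag{7}
$$

By Brouwer's theorem, every admissible input has an *exact* path, all of whose pairs lie on the graphs. Also, a pair with $\eta_j\le1$ has output components of norm at most $2$. To see this, apply (4) to it and to the graph point with the same input. Hence a path of defect at most $1$ has all components bounded by $2$.

A *table* for $[s,t]$ contains one path of defect at most $\gamma^2$ for each point of a fixed $\gamma$-net of the admissible inputs. It has $O(\mu^{2d})$ entries. A *witness* for $[s,t]$ is a pair of paths with $\eta(u)+\eta(v)\le c$ such that
$$
q(v_t-u_t)\ge2c\qquad\text{or}\qquad q(v_s-u_s)\le-2c.\tag{8}
$$

**Algorithm 1.**

**Step 1 (Initialization).** Let $\chi=1-\varepsilon/4$. Between any two consecutive links insert the damping link
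$$
(z^+,z'^-)\mapsto(\chi z'^-,\chi z^+).
$$
The new chain has $n=2m-1$ links and a unique solution $\bar z$. At every cut put $o_j=0$ and $P_j=I$, and let $\rho=2$. The algorithm maintains
$$
\|P_j^{-1}(\bar z_j-o_j)\|\le\rho\qquad\text{for all }j.\tag{9}
$$

**Step 2 (Normalization).** Pass to the coordinates $P_j^{-1}(z_j-o_j)/\rho$ by Lemma 2.1. Clip each link by projecting both output components onto unit balls. Steps 3–5 refer to this clipped chain, of which $\bar z$ is still a solution.

**Step 3 (Prediction).** Arrange the links in a balanced binary tree of intervals, and treat all nodes of the same height simultaneously.

- Each leaf is *open*. Its table is computed by direct evaluation.
- At a node with two open children, form all *joined paths*. A joined path concatenates an entry of the left table with an entry of the right table whose points at the common cut are within $4\gamma$. It keeps the left entry's point at that cut.
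- If two joined paths satisfy (8), the node is *open*. Compute its table by Procedure 2 below, with these two paths as witness.
- All other nodes are *closed*.

**Step 4 (Candidate sets).** To *transfer* a set $F\subset E_s$ through an open node $[s,t]$, take the right ends of those table entries whose left ends are within $4\gamma$ of $F$. Give every closed node a set at its right end as follows.

- If both children are open, take the right ends of the joined paths.
- If the right child is closed, take its set.
- Otherwise, transfer the set of the left child through the right child.

For a cut $j$, write $[0,j]$ as a union of $O(\mu)$ consecutive nodes. Start with the set of the last closed one, or with $\{0\}\subset E_0$ if all are open. Transfer it through the remaining nodes to obtain $F_j\subset E_j$. Construct $F_j'\subset E_j$ in the same way from right to left. Let $Y_j$ be the set of points of $F_j$ within $4\gamma$ of $F_j'$.

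**Step 5 (Correction).** At each cut with $E_j\ne\{0\}$, choose $\hat o\in Y_j$. Consider the vectors of $Y_j-\hat o$ together with $\gamma$ times the coordinate vectors. Choose from them the columns of a square matrix $B$ with largest $|\det B|$. Write $B^TJB=O^T\Lambda O$, with $O$ orthogonal and $\Lambda$ diagonal with its positive entries first. Set
$$
N=|\Lambda|^{1/2}OB^{-1},\qquad o_j\leftarrow o_j+\rho P_j\hat o,\qquad P_j\leftarrow P_jN^{-1}.
$$
Then halve $\rho$. If $\rho>\varepsilon^{3/2}/(16\sqrt m)$, return to Step 2.

**Step 6 (Output).** Put $D_1x=(x^+/\chi,x^-)$ and $D_2x=(x^+,x^-/\chi)$. If the $i$-th damping link joins the cuts $j-1$ and $j$, return the minimizer $x_i$ of
$$
\|P_{j-1}^{-1}(D_1x-o_{j-1})\|^2+\|P_j^{-1}(D_2x-o_j)\|^2.\tag{10}
$$

It remains to describe how a table entry with input $a$ is computed from a witness $(u,v)$. Exchanging left with right and $+$ with $-$ if necessary, we assume the first alternative in (8). Define
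$$
p_j=v_j-u_j,\qquad\kappa_j=q(p_j),\qquad\varphi_j(z)=[p_j,z-u_j].
$$
By (6), $c\le\kappa_j\le16$. Moreover $|\varphi_j(z)|\le32$ whenever the components of $z$ are bounded by $2$.

For vectors indexed by $s<j<t$ we use the dual pair of norms
$$
\|\tau\|_{\rm var}=\sum_{s<j<t}|\tau_j-\tau_{j+1}|\quad(\tau_t:=0),\qquad\|\xi\|_*=\max_j\Big|\sum_{i\le j}\xi_i\Big| .
$$
The ball $\Pi=\{\|\tau\|_{\rm var}\le100\}$ has at most $2n$ vertices, namely $\pm100$ times the indicators of initial segments.

A *pinned path* with profile $\tau$ and jumps $\xi$ is a sequence of pairs $Z_j=(z_{j-1},y_j)$, $s<j\le t$, with components bounded by $r$, such that $(z_s^+,y_t^-)=a$, $\sum_j\eta_j(Z_j)\le\delta$, and
$$
z_j=y_j+\xi_jp_j,\qquad\varphi_j(z_j)=\tau_j\qquad(s<j<t).\tag{11}
$$

**Procedure 2.** Choose $K=O(\mu/\delta^2)$ with $100\sqrt{2K\ln(2n)}\le c\delta K/4$.

**Step 1.** For $k=1,\dots,K$, choose $\tau^k\in\Pi$ by Lemma 2.3. Compute a pinned path $Z^k$ with this profile by Lemma 3.1 below, and let $\xi^k$ be its jumps. Set
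$$
\alpha_k=(1+\|\xi^k\|_*)^{-1},\qquad f_k(\tau)=\alpha_k\langle\xi^k,\tau\rangle .
$$

**Step 2.** Let bars denote averages with weights $\bar\alpha_k=\alpha_k/\sum_{k'}\alpha_{k'}$. Put $\sigma=141\delta$, $U_j=(u_{j-1},u_j)$, $V_j=(v_{j-1},v_j)$, and
$$
W_j=(1-2\sigma)\bar Z_j+(\sigma+\zeta_j)U_j+(\sigma-\zeta_j)V_j,\qquad\zeta_j=(1-2\sigma)\sum_{s<i<j}\bar\xi_i.\tag{12}
$$
Return the path formed by the pairs $W_j$, with its input reset to $a$.

**Remark 1.** A pinned path fixes one coordinate at every interior cut, which lowers the dimension. In exchange it jumps along $p_j$. Step 1 finds profiles for which the jumps nearly cancel on average. Step 2 removes what remains by shifting a small weight between the two paths of the witness.

### 3.2. Convergence Analysis

Assumption 1 holds throughout this subsection. We begin with the reduction of dimension.

**Lemma 3.1.** *For every $\tau\in\Pi$, a pinned path with profile $\tau$ is obtained by solving one chain of dimension at most $d-1$ and length at most $n$ to accuracy $m^{-O(1)}$, and then evaluating each link once. After rescaling, this chain satisfies Assumption 1.*

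*Proof.* Given $y_j^+$ and $z_j^-$, the conditions (11) determine the jump:
$$
\xi_j\|p_j^+\|^2=\tau_j-\varphi_j\big((y_j^+,z_j^-)\big).
$$
We have $\|p_j^+\|\ge\max\{\sqrt c,\|p_j^-\|\}$ and $|\tau_j|\le100$. Therefore
$$
\|y_j^+\|,\|z_j^-\|\le2\quad\Longrightarrow\quad\|z_j^+\|,\|y_j^-\|\le2+132/\sqrt c\le r-1.\tag{13}
$$
The inputs $z_j^+,y_j^-$ are thus affine functions of the outputs $y_j^+,z_j^-$, and the links map inputs back into unit balls. By Brouwer's theorem there is a pinned path whose pairs lie on the graphs.

Let $\hat p=p_j/\sqrt{\kappa_j}$. Let $\mathbf e$ be the first coordinate vector of $E_j^+$, with its sign chosen so that $[\hat p,\mathbf e]\ge0$. Put $g=\hat p+\mathbf e$, so that $q(g)\ge2$. The reflection
$$
z\mapsto z-2[z,g]\,g/q(g)
$$
is a frame of norm $O(1)$, and it maps $\mathbf e$ to $-\hat p$. In these coordinates, (11) prescribes the first coordinate of $z_j^+$ and says that all other coordinates of $y_j$ and $z_j$ agree.

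Transform the links by Lemma 2.1. At each interior cut, fix the first coordinate as an input of link $j+1$ and discard it as an output of link $j$. At the two ends, fix the input $a$ and discard the output. The resulting maps are nonexpansive and form a chain of dimension at most $d-1$. By the first paragraph it has a solution of norm $O(\sqrt n)$.

Take an approximate solution with residual $\omega$, and compute the discarded outputs within $\omega$. This gives pairs that satisfy (11) exactly and lie within $O(\omega)$ of the graphs. For small $\omega$, (13) places these pairs and the nearby graph points in the domain of $\eta_j$. So $\eta_j(Z_j)=O(\omega)$, and $\omega=m^{-O(1)}$ small enough gives total defect at most $\delta$. □

**Lemma 3.2.** *Procedure 2 returns a path with input $a$ and defect at most $\gamma^2$.*

*Proof.* For a pinned path $Z$ define
$$
\Delta(Z)=\sum_j\big(e_j(Z_j,U_j)+e_j(Z_j,V_j)\big).
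$$
At an interior cut, for any $x\in E_j$,
$$
q(z_j-x)-q(y_j-x)=2\xi_j[p_j,z_j-x]-\xi_j^2\kappa_j\le2\xi_j[p_j,z_j-x].
$$
Use this with $x=u_j$ and $x=v_j$, and telescope. The four boundary terms are each at most $16$, and the defects contribute at most $3$. Hence
$$
\Delta(Z)\le67+4\langle\xi,\tau-\kappa/2\rangle.\tag{14}
$$
The same calculation applies to the difference of two pinned paths. Their inputs agree, so the boundary term is nonpositive and
$$
0\le\sum_je_j(Z_j,Z_j')\le2\langle\xi-\xi',\tau-\tau'\rangle+2\delta.\tag{15}
$$

Next, the identity $2\varphi_j(z)=q(z-u_j)-q(z-v_j)+\kappa_j$ gives
$$
2\big(\varphi_{j-1}(z_{j-1})-\varphi_j(y_j)\big)=e_j(Z_j,U_j)-e_j(Z_j,V_j)+e_j(U_j,V_j)-2\eta_j(U_j).
$$
Since $\sum_je_j(U_j,V_j)=\kappa_s-\kappa_t+\eta(u)+\eta(v)\le17$, it follows that
$$
\sum_j|\varphi_{j-1}(z_{j-1})-\varphi_j(y_j)|\le\tfrac12\Delta(Z)+10.\tag{16}
$$

An exact path with input $a$ is a pinned path with no jumps. By (14) and (16), its profile $\tau^*$ satisfies $\|\tau^*\|_{\rm var}\le44+32<99$. Also $\kappa_{j-1}-\kappa_j=\psi(V_j-U_j)$ gives $\|\kappa\|_{\rm var}\le34$, so $\kappa/2\in\Pi$.

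For $\tau\in\Pi$, the relation $\kappa_j\xi_j=\tau_j-\varphi_j(y_j)$ and (16) give $c\|\xi\|_*\le\frac12\Delta(Z)+242$. Combining this with (14), and applying (15) to the exact path, we get
$$
\langle\xi,\tau-\kappa/2\rangle\ge\tfrac c2\|\xi\|_*-138,\qquad\langle\xi,\tau-\tau^*\rangle\ge-\delta.\tag{17}
$$

By Lemma 2.3 and the choice of $K$,
$$
\sum_k\alpha_k\langle\xi^k,\tau^k-\tau\rangle\le c\delta K/4\qquad\text{for all }\tau\in\Pi .
$$
Take $\tau=(1-\delta)\tau^*+\delta\kappa/2$. Put $\Sigma=\sum_k\alpha_k$ and note that $\alpha_k\|\xi^k\|_*=1-\alpha_k$. Then (17) yields
$$
\tfrac c2(K-\Sigma)-139\Sigma\le\tfrac{cK}4,
$$
so $\Sigma\ge cK/560$. Therefore
$$
\sum_k\bar\alpha_k\langle\xi^k,\tau^k-\tau\rangle\le140\delta\qquad\text{for all }\tau\in\Pi.\tag{18}
$$

We use (18) three times.

- For $\tau=\tau^*-\tau'$ with $\|\tau'\|_{\rm var}\le1$, it gives $\|\bar\xi\|_*\le141\delta=\sigma$, by (17).
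- For $\tau=\kappa/2$, it gives $\sum_k\bar\alpha_k\Delta(Z^k)=O(1)$, by (14).
- For $\tau=\bar\tau$, it gives $\sum_{k,k'}\bar\alpha_k\bar\alpha_{k'}\sum_je_j(Z^k_j,Z_j^{k'})=O(\delta)$, by (15).

By the first bound, (12) is a convex combination. The right point of $W_j$ and the left point of $W_{j+1}$ coincide, because $\zeta_{j+1}-\zeta_j=(1-2\sigma)\bar\xi_j$. So the pairs $W_j$ form a path.

The weights of $U_j$ and $V_j$ in (12) are at most $2\sigma$. Hence (5) and the other two bounds show that the defect is $O(\delta)$. The input is within $O(\delta)$ of $a$, so resetting it adds $O(\delta)$ to the defect. The total is at most $\gamma^2$ when $C_2$ is large. □

In the next two lemmas we assume (9), and write $\bar z$ in the coordinates of Step 2.

**Lemma 3.3.** *Each $Y_j$ contains a point within $2\gamma$ of $\bar z_j$, and $|q(y-y')|\le4c$ for all $y,y'\in Y_j$.*

*Proof.* A joined path has defect at most $2\gamma^2+32r\gamma\le c/2$. So two joined paths satisfying (8) form a witness, and by Lemma 3.2 every open node receives a valid table.

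The restriction of $\bar z$ to a node is an exact path. By (7), each table has an entry whose two ends are within $2\gamma$ of those of $\bar z$. At a node with two open children, the two such entries are joined.

Say that $F\subset E_j$ has *level* $\lambda$ if it contains a point within $2\gamma$ of $\bar z_j$ and $q(y-y')\le\lambda$ for all $y,y'\in F$. The set $\{0\}\subset E_0$ has level $0$. The set of a closed node with two open children has level $2c$, because (8) fails there.

A transfer retains the entry that approximates $\bar z$. All points involved have components bounded by $2$, so by (6) a transfer raises the level by $O(\gamma)$. Each $F_j$ results from one of the two initial kinds of set by $O(\mu)$ transfers. It therefore has level $3c$ when $C_1$ is large.

Symmetrically, $F_j'$ contains a point within $2\gamma$ of $\bar z_j$, and $q\ge-3c$ on its differences. The assertions for $Y_j$ follow. □

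**Lemma 3.4.** *In Step 5, $N$ is a frame, $\|N\|\le\sqrt d/\gamma$ and $\|N(\bar z_j-\hat o)\|\le1/2$. Consequently (9) is preserved when $\rho$ is halved.*

*Proof.* By Sylvester's law of inertia, the sign matrix of $\Lambda$ is $J$. Hence $N^TJN=J$.

By Lemma 3.3 and polarization, $|[y,y']|\le6c$ for any two of the vectors considered in Step 5. For the short coordinate vectors this uses $\gamma\le c$. Thus $\|\Lambda\|\le6cd$, and
$$
\|NB\alpha\|^2\le6cd\,\|\alpha\|^2\qquad\text{for all }\alpha .
$$
By Cramer's rule and the maximality of $|\det B|$, each of these vectors is $B\alpha$ with $\|\alpha\|_\infty\le1$. Applied to the coordinate vectors, this gives the bound on $\|N\|$.

Finally, $\bar z_j-\hat o$ is within $2\gamma$ of $Y_j-\hat o$. So it equals $B\alpha$ with $\|\alpha\|_\infty\le1+2\sqrt d\le3\sqrt d$. Therefore
$$
\|N(\bar z_j-\hat o)\|^2\le54cd^3=\tfrac14.\qquad\square
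$$

We can now prove the main result. In counting parallel time, we give unit cost to real arithmetic, to elementary functions, and to operations on matrices of order $O(d)$, including symmetric diagonalization.

**Theorem 3.5.** *Fix $d$, and consider a chain of $m$ links and dimension $d$ that satisfies Assumption 1.*

1. *Algorithm 1 returns $x$ with $\|x\|\le2$ and $\|x-\mathbf S(x)\|\le\varepsilon$.*
2. *It uses $O(\mu^{d^2+12d}\ell^2)$ rounds. It suffices to evaluate the links at points of norm $2^{O(\mu\ell)}$, with errors $2^{-O(\mu\ell)}$.*
3. *All other operations take parallel time $O(\mu^{O(d^2)}\ell^2)$ on $m$ processors.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial.

Let $\bar x$ be the fixed point of the contraction $\chi\mathbf S$, and let $x^*$ be a solution of norm at most $1$. Monotonicity of $I-\mathbf S$ gives $\langle\bar x,\bar x-x^*\rangle\le0$. So
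$$
\|\bar x\|\le1,\qquad\|\bar x-\mathbf S(\bar x)\|\le\frac{1-\chi}\chi\le\frac\varepsilon2 .
$$
The solution $\bar z$ of the damped chain equals $D_1\bar x_i$ and $D_2\bar x_i$ at the two cuts of the $i$-th damping link. Hence (9) holds initially. By the induction hypothesis and Lemmas 3.1–3.4, it holds throughout.

In Step 6, the value of (10) is at most $2\rho^2$ at $\bar x_i$, and therefore also at $x_i$. Put $y=x_i-\bar x_i$. Since frames preserve $q$,
$$
\frac\varepsilon2\|y\|^2\le(\chi^{-2}-1)\|y\|^2=q(D_1y)-q(D_2y)\le\|P_{j-1}^{-1}D_1y\|^2+\|P_j^{-1}D_2y\|^2\le8\rho^2 .
$$
The stopping rule gives $\|x-\bar x\|\le\varepsilon/4$, which proves the first assertion.

Steps 2–5 are repeated $O(\ell)$ times. By Lemma 3.4, the numbers $\|P_j\|$, $\|o_j\|$ and $1/\rho$ stay below $2^{O(\mu\ell)}$. Put $a_d=d^2+12d$. The number of rounds in one repetition is bounded by the product of the following factors.

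| Source | Factor |
|---|---|
| Heights of the tree (nodes of one height are disjoint) | $O(\mu)$ |
| Entries of a table | $O(\mu^{2d})$ |
| Iterations $K$ of Procedure 2 | $O(\mu^5)$ |
| Rounds for one reduced chain, at accuracy $m^{-O(1)}$ | $O(\mu^{a_{d-1}+2})$ |
| Clipped evaluations per reduced evaluation, with error $2^{-O(\mu^2)}$ (Lemma 2.1) | $O(\mu^2)$ |
| Original evaluations per clipped evaluation (Lemma 2.1) | $O(\mu\ell)$ |

Since $a_{d-1}+2d+11=a_d$, the total is $O(\mu^{a_d}\ell^2)$. Lemma 2.1 also gives the stated norms and errors.

Each path is stored across the processors of its links. Procedure 2 needs only local operations, prefix sums and broadcasts, which take time $O(\mu)$ per iteration. The selections in Steps 3–5 use only the ends of table entries. For each node or cut they enumerate $\mu^{O(d^2)}$ possibilities. Multiplying these costs by the counts above proves the third assertion. □

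## 4. Applications

We return to problem (1). Write $f_i$ for $\theta_i$ plus the indicator function of $X_i$. Let $\mathcal I_i$ be the set of rows of $A$ that involve both a block $\le i$ and a block $>i$. Then
$$
\mathcal I_0=\mathcal I_m=\emptyset,\qquad w=\max_i|\mathcal I_i| .
$$
Vectors indexed by a set of rows are extended by zero.

We assume that the subproblems (2) used below have solutions and are solved exactly. They have solutions, for instance, if $f_i$ is proper and either $A_i$ has full column rank or $X_i$ is bounded. Products with $A_i$ and $A_i^T$ are counted as part of a subproblem.

### 4.1. The Separable Convex Problem

Constraints that involve a single block are regarded as part of $X_i$.

**Theorem 4.1.** *Fix $w$. Suppose that (1) has width at most $w$, that every row of $A$ involves at least two blocks, and that the subproblems (20) below are solvable. Suppose also that there is a saddle point $(x^*,\lambda^*)$ and a known $R>0$ with*
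$$
\|\lambda^*\|+\sum_i\|A_ix_i^*\|\le R .
$$
*Then a deterministic method finds $x\in\prod_iX_i$ with*
$$
\|Ax-b\|\le\varepsilon R,\qquad|\theta(x)-\theta(x^*)|\le\varepsilon R^2
$$
*in $O(\mu^{4w^2+24w}\ell^2)$ rounds. Its other operations take parallel time $O(\mu^{O(w^2)}\ell^2)$ on $m$ processors. The constants depend only on $w$.*

*Proof.* Write $b=\sum_ib_i$, where $b_i$ keeps the entries of the rows whose last block is $i$. A state at cut $i$ is a pair $s_i,y_i\in\mathbb R^{\mathcal I_i}$, with components
$$
z_i^+=y_i-s_i,\qquad z_i^-=y_i+s_i .
$$
Thus $q(z_i)=-4\langle s_i,y_i\rangle$.

Link $i$ relates $(s_{i-1},y_{i-1})$ to $(s_i,y_i)$ if there are $x_i$ and $\lambda^i\in\mathbb R^{\mathcal I_{i-1}\cup\mathcal I_i}$ such that $y_{i-1}$ and $y_i$ are restrictions of $\lambda^i$ and
$$
s_i-s_{i-1}=A_ix_i-b_i,\qquad A_i^T\lambda^i\in\partial f_i(x_i).\tag{19}
$$
For two such pairs, $\psi$ of the difference equals $4\langle\lambda^i-\hat\lambda^i,A_i(x_i-\hat x_i)\rangle$, which is nonnegative.

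Let $N_i$ be the diagonal matrix on $\mathcal I_{i-1}\cup\mathcal I_i$ that counts how many of the two sets contain each row. For a given input, (19) holds exactly when
$$
x_i\in\arg\min_{x}\Big\{f_i(x)+\tfrac12\|A_ix-b_i-z_{i-1}^+-z_i^-\|^2_{N_i^{-1}}\Big\}\tag{20}
$$
and $\lambda^i=N_i^{-1}(z_{i-1}^++z_i^-+b_i-A_ix_i)$. So the relation is the graph of a link, and one subproblem (2) evaluates it. We have obtained a chain of dimension $2w$.

Put $s_i^*=\sum_{j\le i}(A_jx_j^*-b_j)$, and let $y_i^*$ be the restriction of $\lambda^*$ to $\mathcal I_i$. These states form a solution of norm at most $M=\sqrt{2m}R$. After rescaling, Theorem 3.5 with $\varepsilon'=\varepsilon/(14m)$ gives $z$ with
$$
\|z\|\le2M,\qquad\|z-\mathbf S(z)\|\le\varepsilon'M .
$$

Solve (20) once more at the inputs taken from $z$, obtaining $x_i$ and $\lambda^i$. At cut $i$, let $(s_i,y_i)$ be the state produced by link $i$ and $(s_i',y_i')$ the state produced by link $i+1$. The stacked vectors $s,s',y,y'$ have norm at most $3M$, and $\|s-s'\|,\|y-y'\|\le\varepsilon'M$.

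Summing (19) gives $Ax-b=\sum_i(s_i-s_i')$. Hence $\|Ax-b\|\le\sqrt m\,\varepsilon'M\le\varepsilon R$. By convexity,
$$
\theta(x)-\theta(x^*)\le\sum_i\langle\lambda^i,A_i(x_i-x_i^*)\rangle=\langle y-y',s-s^*\rangle+\langle y',s-s'\rangle\le7\varepsilon'M^2=\varepsilon R^2 .
$$
The saddle point inequality gives $\theta(x)-\theta(x^*)\ge\langle\lambda^*,Ax-b\rangle\ge-\varepsilon R^2$. □

### 4.2. The Gauss-Seidel Sweep

Fix $(x^k,\lambda^k)$ and put $H_i=\beta A_i^TA_i+Q_i$. Let $\hat x$ be the Jacobi predictor, in which every block uses the old values of all the others. It costs one round. Put
$$
R=\sum_i\|A_i(\hat x_i-x_i^k)\| .
$$

**Theorem 4.2.** *Fix $w$. Suppose that (1) has width at most $w$ and that the subproblems in (3) are solvable for all values of the other blocks. Then a deterministic method finds $x\in\prod_iX_i$ with*
$$
\max_i\|x_i-\tilde x_i\|_{H_i}\le\varepsilon\sqrt\beta\,R
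$$
*in $O(\mu^{w^2+12w}\ell^2)$ rounds, where $\tilde x$ is the result of the sweep (3). Its other operations take parallel time $O(\mu^{O(w^2)}\ell^2)$ on $m$ processors. The constants depend only on $w$.*

*Proof.* Let $z_i$ be the restriction of $\sum_{j\le i}A_j(\tilde x_j-x_j^k)$ to $\mathcal I_i$. The $i$-th subproblem depends on the earlier blocks only through $z_{i-1}$. Denote its solution for the value $z$ by $x_i(z)$. Let $S_i(z)$ be the restriction of $z+A_i(x_i(z)-x_i^k)$ to $\mathcal I_i$. Then $z_i=S_i(z_{i-1})$.

Take two values that differ by $\Delta z$, with solutions that differ by $\Delta x$. Monotonicity of $\partial f_i$ gives
$$
\beta\langle\Delta z+A_i\Delta x,\,A_i\Delta x\rangle+\|\Delta x\|_{Q_i}^2\le0 .
$$
It follows that
$$
\|\Delta z+A_i\Delta x\|\le\|\Delta z\|,\qquad\|\Delta x\|_{H_i}\le\sqrt\beta\,\|\Delta z\| .
$$
So the $S_i$ form a chain of dimension $w$ with $E_i^-=\{0\}$.

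Since $x_i(0)=\hat x_i$, we have $\|z_i\|\le\sum_j\|S_j(0)\|\le R$. If $R=0$, return $\hat x$. Otherwise rescale by $\sqrt mR$ and apply Theorem 3.5 with accuracy $\varepsilon/m$.

Errors pass through the links without amplification. So each computed state differs from $z_i$ by at most the sum of the residuals, which is at most $\varepsilon R$. One more round at the computed states gives $x$. □

**Remark 2.** The last argument uses only nonexpansiveness. It applies to any recurrence $z_i=S_i(z_{i-1})$ with nonexpansive maps in a fixed dimension. Examples are successive projections onto convex sets and incremental proximal steps.

## 5. Conclusion

For problems of fixed width with solvable subproblems, a full Gauss-Seidel sweep can be computed to high accuracy in polylogarithmically many parallel rounds, without withholding any information between blocks. If a saddle point exists within a known bound, the same holds for solving the problem itself.

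The exponent $O(w^2)$ comes from the nets and from the recursion on dimension. We do not claim that it is optimal, and we have not tested the method numerically. It remains open whether a number of rounds polynomial in $w$, $\log m$ and $\log(1/\varepsilon)$ suffices, and whether chains can be replaced by trees.
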